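# Convergence or escape of the OFR conjugate gradient iterates for definable functions, with an application to two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yousif, Saleh and Almaymuni proved that their OFR conjugate gradient method with Wolfe steps gives $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We remove both hypotheses. Our analysis covers every Wolfe method whose rate of descent along the unit search direction is at least a fixed multiple of $\min\{\|g_k\|,\|g_{k-1}\|\}$, which is an angle condition with one step of delay. For any $C^1$ function whose values along the iterates are bounded below, we obtain $\liminf(1+\|x_k\|)\|g_k\|=0$. Our main theorem concerns $C^1$ functions definable in an o-minimal structure: the whole sequence either converges to a stationary point or tends to infinity. With two steps of delay, this is false for a polynomial. For the OFR method itself, with suitable strong Wolfe steps, it is false for a real analytic function, and also for a $C^\infty$ function with bounded level sets and Lipschitz gradient. The results apply to the training of sigmoid networks.

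**Keywords:** conjugate gradient methods; Wolfe line search; convergence of iterates; o-minimal structures; neural networks

**Mathematics Subject Classification:** 65K05, 90C26, 90C30, 03C64

## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them attractive for large problems such as neural network training. They address the problem

$$\min_{x\in\mathbb R^n}f(x), \tag{1.1}$$

where, throughout this paper, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. Writing $g_k=g(x_k)$, the iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

with directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.3}$$

For fixed $0<\delta<\sigma<1$, the Wolfe line search [2] accepts a step if

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.5}$$

The strong Wolfe line search replaces (1.5) by

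$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{1.6}$$

Such steps exist along every descent direction when $f$ is bounded below [3, Lemma 3.1].

For the classical coefficients $\beta_k$, global convergence usually means $\liminf\|g_k\|=0$. Al-Baali [4] proved this for the Fletcher–Reeves method, Gilbert and Nocedal [5] for the nonnegative Polak–Ribière method, and Dai and Yuan [6] for their own coefficient. All three assume a Lipschitz gradient and suitable line searches. Yousif, Saleh and Almaymuni [1] recently introduced the OFR coefficient and reached the same conclusion for Wolfe steps, assuming a Lipschitz gradient and a bounded level set [1, Theorem 3.3]. Their theorem does not say whether the iterates converge. It also does not cover the networks trained in [1], whose level sets are unbounded.

Other CG methods need fewer hypotheses. Neumaier, Kimiaei and Azmi [7] work with a Lipschitz gradient and function values that do not tend to $-\infty$. Li, Ni and Zhang [8] treat non-Lipschitz gradients by capping $\beta_k$ so as to enforce the angle condition

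$$-g_k^Td_k\ge c\,\|g_k\|\,\|d_k\|,\qquad c>0. \tag{1.7}$$

The result closest to ours is due to Absil, Mahony and Andrews [9]: for analytic $f$, Wolfe iterates satisfying (1.7) either converge or tend to infinity. The Kurdyka–Łojasiewicz inequality [10, 11] carries their argument over to definable functions. Later work treats the gradient method when the gradient trajectories are bounded [12], and bounded trajectories of a range of gradient-based optimizers [13]. Without boundedness, Kranz et al. [14] showed that a definable gradient flow of a network either converges or escapes while the loss tends to an asymptotic critical value; see also [15] on escaping flows.

The OFR directions need not satisfy (1.7). In fact, we show that the conclusion of [9] is false for this method. An iterate can arrive in a bounded region from far away and leave it again at the next step, and local regularity of $f$ cannot prevent this. We rule out such excursions by using the geometry of definable functions at infinity. Our results are as follows.

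1. For every $C^1$ function with $f(x_k)$ bounded below, $\liminf(1+\|x_k\|)\|g_k\|=0$ (Theorem 3.2). This contains [1, Theorem 3.3].
2. For every definable $C^1$ function, the iterates converge to a stationary point or tend to infinity (Theorem 3.3, the main result). Both theorems hold for all Wolfe methods that satisfy (1.7) with one step of delay.
3. In the main theorem, the delay cannot be raised to two steps. Definability can be replaced neither by analyticity nor by the hypotheses of [1] (Theorems 4.1 and 4.2).

Section 2 describes the method and the delayed condition. Section 3 contains the convergence analysis. Section 4 gives the counterexamples and the application to networks, and Section 5 concludes.

## 2. The method and algorithm

The coefficient of [1] is

$$\beta_k^{OFR}=\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|\|d_{k-1}\|}. \tag{2.1}$$

In [1] it is assumed that $\mu>1$; we allow a larger range. We use the standard curvature condition (1.5), which is printed in [1] with an extra absolute value.

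**Algorithm 2.1: The OFR method.**

1. Choose $x_0$ and set $k=0$. Select either Wolfe steps and $\mu\ge1$, or strong Wolfe steps and $\mu\ge0$.
2. If $g_k=0$, stop.
3. Form $d_k$ from (1.3) and (2.1).
4. Take any step $\alpha_k$ of the selected type and apply (1.2).
5. Increase $k$ by one and return to Step 2.

If the algorithm stops, it has found a stationary point, so we consider only infinite sequences. The analysis uses a single property of the directions.

**Definition 2.1.** An infinite sequence (1.2), with $g_k\ne0$ and $d_k\neq0$, is *admissible* if it satisfies (1.4), (1.5) and, for some $c\in(0,1]$, the *delayed angle condition*

$$-g_k^Td_k\ge c\,m_k\|d_k\|,\qquad m_k=\min\{\|g_k\|,\|g_{k-1}\|\}, \tag{2.2}$$

where $g_{-1}=g_0$. The directions need not have the form (1.3).

Condition (2.2) follows from (1.7). It also follows from sufficient descent, $g_k^Td_k\le-C\|g_k\|^2$ with $C>0$, together with a bound $\|d_k\|\le C'(\|g_k\|+\|g_k\|^2/\|g_{k-1}\|)$. For example, it holds for the coefficient $g_k^T(g_k-g_{k-1})/\|d_{k-1}\|^2$ of Rivaie et al. [16] whenever that method has sufficient descent, since then $\|d_{k-1}\|\ge C\|g_{k-1}\|$.

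## 3. The convergence analysis

We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $r_k=\|x_k\|$. We begin with the descent property of the OFR directions.

**Theorem 3.1.** *If $\mu\ge1$, the OFR directions satisfy (2.2) with $c=1/3$ under any line search. If $\mu\ge0$ and (1.6) holds, they satisfy it with $c=(1-\sigma)/3$. Hence every infinite sequence generated by Algorithm 2.1 is admissible.*

*Proof.* The case $k=0$ is clear. Let $k\ge1$ and, by induction, $d_{k-1}\ne0$. Put

$$u=d_{k-1}/\|d_{k-1}\|,\qquad a=g_k^Tu,\qquad q=\mu|a|+\|g_{k-1}\|,\qquad y=q-a.$$

If $\mu\ge1$, then $y\ge\|g_{k-1}\|$. If (1.6) holds, then $|a|\le\sigma\|g_{k-1}\|$, so $y\ge(1-\sigma)\|g_{k-1}\|$. Since $d_k=-g_k+\|g_k\|^2u/q$, we have

$$-g_k^Td_k=\frac{\|g_k\|^2y}{q}>0,\qquad \|d_k\|\le\frac{\|g_k\|(q+\|g_k\|)}{q}\le\frac{\|g_k\|(y+2\|g_k\|)}{q}.$$

Therefore $-g_k^Td_k/\|d_k\|\ge\|g_k\|y/(y+2\|g_k\|)\ge\frac13\min\{y,\|g_k\|\}$. ∎

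For the rest of this section, $\{x_k\}$ is any admissible sequence and $K=1/(\delta c)$. The values $f_k$ decrease strictly to a limit $f^*\ge-\infty$. Combining (2.2) with (1.4) gives

$$\|s_k\|\le K\,\frac{f_k-f_{k+1}}{m_k}. \tag{3.1}$$

Combining it with (1.5) and the Cauchy–Schwarz inequality gives

$$\|g_{k+1}-g_k\|\ge(1-\sigma)c\,m_k. \tag{3.2}$$

These two inequalities already improve the theorem of [1]. The weight below is the one in Cerami's compactness condition.

**Theorem 3.2.** *If $f$ is $C^1$, $\{x_k\}$ is admissible and $f^*>-\infty$, then*

$$\liminf_{k\to\infty}\,(1+\|x_k\|)\,\|g_k\|=0.$$

*Proof.* Otherwise there is $\varepsilon>0$ with $(1+r_k)\|g_k\|\ge\varepsilon$ for all $k$. Let $R_k=1+\max_{j\le k}r_j$. Then $m_k\ge\varepsilon/R_k$, and (3.1) gives

$$\log R_{k+1}-\log R_k\le\|s_k\|/R_k\le K(f_k-f_{k+1})/\varepsilon.$$

Thus $R_k$ is bounded and $\sum\|s_k\|<\infty$. Hence $x_k$ converges and $g_{k+1}-g_k\to0$. This contradicts (3.2), because $m_k$ is bounded away from zero. ∎

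To control the whole sequence, we make the following assumption for the rest of the section.

**Assumption 3.1.** The $C^1$ function $f$ is definable in an o-minimal structure on the real field.

Such a structure is a family of subsets of the spaces $\mathbb R^p$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. By Wilkie's theorem [17], one such structure contains all functions built from semialgebraic functions, $\exp$ and $\log$.

We use the following standard facts; see [18] for (O1)–(O4) and [10, 11] for (O5).

- **(O1)** Anything described by a first-order formula in definable objects is definable. In particular, derivatives are definable.
- **(O2)** From a definable family of nonempty sets, one can select points definably.
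- **(O3)** The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^2$ and either constant or strictly monotone. In a definable family, the number of pieces is uniformly bounded. In particular, one-sided limits exist in $[-\infty,\infty]$.
- **(O4)** Let $D\subset\mathbb R^2$ be definable. For all small $t>0$, the slice $\{r:(t,r)\in D\}$ consists of a fixed number of points and open intervals, whose endpoints are definable functions of $t$ or $\pm\infty$. The same is true for all large $t$.
- **(O5)** For each $\bar x$ there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that $\varphi'(f(x)-f(\bar x))\|g(x)\|\ge1$ for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$.

In Lemmas 3.1–3.5 we suppose that $f^*$ is finite. We set $e(x)=f(x)-f^*$ and, where $g(x)\neq0$,

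$$v(x)=\frac1{\|g(x)\|},\qquad P(x)=\frac{\max\{0,-g(x)^Tx\}}{\|g(x)\|}\le\|x\|.$$

Their values at $x_k$ are denoted by $e_k,v_k,P_k$. Then $e_k\downarrow0$, and (3.1) becomes

$$\|s_k\|\le K\max\{v_{k-1},v_k\}\,(e_k-e_{k+1}). \tag{3.3}$$

Since $g_{k-1}^Ts_{k-1}<0$, we have $-g_{k-1}^Tx_{k-1}<-g_{k-1}^Tx_k\le\|g_{k-1}\|r_k$. Consequently,

$$\max\{P_{k-1},P_k\}\le r_k. \tag{3.4}$$

There is no such bound for $P_{k-2}$. This is why one step of delay is special.

For each closed ball $U$, there are $\eta$ and $\varphi$ as in (O5) such that

$$v(x)\le\varphi'(e(x))\qquad\text{if }x\in U,\ 0<e(x)<\eta. \tag{3.5}$$

Indeed, following [19], cover the compact set $U\cap\{e=0\}$ by finitely many open neighborhoods from (O5) and add their functions $\varphi$. On the rest of $U$, $|e|$ is bounded away from zero.

The first lemma adapts the capture argument of [9]. It needs two consecutive iterates in a bounded set.

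**Lemma 3.1.** *If the pairs $(x_{k-1},x_k)$ have a bounded subsequence, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a stationary point.*

*Proof.* Suppose $r_{k-1},r_k\le R$ for infinitely many $k$. Apply (3.5) to the ball $U$ of radius $R+1$ about the origin. If $x_{j-1},x_j\in U$ and $e_{j-1}<\eta$, then $\max\{v_{j-1},v_j\}\le\varphi'(e_j)$, because $\varphi'$ is nonincreasing. By (3.3) and concavity,

$$\|s_j\|\le K\big(\varphi(e_j)-\varphi(e_{j+1})\big).$$

Choose $k$ with $r_{k-1},r_k\le R$, $e_{k-1}<\eta$ and $K\varphi(e_k)<1$. By induction, all later iterates lie in $U$ and $\sum_{j\ge k}\|s_j\|<1$. The limit is stationary by Theorem 3.2. ∎

It remains to exclude isolated returns to a bounded set. A *gauge* is a positive definable function $\rho$, defined for small $t>0$, such that $\rho(t)\to\infty$ as $t\downarrow0$. By (O3), a gauge is $C^2$ and convex near $0$, with $\rho'<0$. We always restrict it to an interval where this holds.

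The next lemma is a gradient inequality on an expanding region. For other gradient inequalities at infinity, see [20].

**Lemma 3.2.** *Let $\rho$ be a gauge and $\varepsilon>0$. There is $\eta>0$ such that*

$$v(x)\le\Big(\frac{2P(x)}{\rho(\theta)}+\varepsilon\Big)|\rho'(\theta)| \tag{3.6}$$

*whenever $g(x)\ne0$, $0<e(x)<\eta$, $e(x)/2\le\theta\le2e(x)$ and $\|x\|\le\rho(\theta)$.*

*Proof.* Suppose not. The levels $e(x)$ of the violating pairs $(x,\theta)$ form a definable set that accumulates at $0$, so this set contains all small $t>0$. By (O2) and (O3), there is a definable $C^1$ curve of violating pairs $(x(t),\theta(t))$ with $e(x(t))=t$.

Put $p(t)=\rho(\theta(t))$, which is a gauge. All limits below are taken as $t\downarrow0$, and they exist by (O3). By l'Hôpital's rule, $\lim\theta'=\lim\theta/t\le2$, so $|p'|\le(2+o(1))|\rho'(\theta)|$. Since $p\to\infty$, the same rule shows that $x'/p'$ and $x/p$ have the same limit in each coordinate. This limit is finite because $\|x\|\le p$. Thus $x'=p'\,(x/p+o(1))$.

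Differentiating $e(x(t))=t$ and using $p'<0$, we get

$$1=g(x)^Tx'\le|p'|\,\|g(x)\|\Big(\frac{P(x)}p+o(1)\Big).$$

As $P(x)\le p$, it follows that $v(x)\le(2P(x)/p+o(1))|\rho'(\theta)|$. So (3.6) holds for small $t$, a contradiction. ∎

We next show that two kinds of exceptional points occupy only finitely many scales. The idea of part (a) goes back to the characteristic exponents in the proof of the gradient conjecture [21]; see also [22].

**Lemma 3.3.** *Let $\varepsilon,\kappa>0$. There are $B\ge1$ and finitely many positive definable functions $\rho_l$ and $\tau_l$ such that the following hold at points $x$ with $g(x)\ne0$, $0<e(x)<1$ and $\|x\|\ge1$.*

*(a) If $P(x)\ge\varepsilon\|x\|$ and $e(x)$ is small enough, then $\rho_l(e(x))\le\|x\|\le B\rho_l(e(x))$ for some $l$.*

*(b) If $\|x\|\le\kappa\,e(x)v(x)$ and $\|x\|$ is large enough, then $\tau_l(\|x\|)\le e(x)\le B\tau_l(\|x\|)$ for some $l$.*

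*Proof.* In each case, consider the points that satisfy the first inequality of the hypothesis, and let $D$ be their image under $x\mapsto(e(x),\|x\|)$. By (O2), for $(t,r)\in D$ we can select such a point definably in the form $r\,w(t,r)$, with $\|w\|=1$ and

$$e(r\,w(t,r))=t. \tag{3.7}$$

Fix either variable. By (O3), the corresponding slice of $D$ consists of finitely many points and at most $N$ open intervals on which all coordinates of $w$ are $C^1$ and monotone. Here $N$ is independent of the slice. The norm of the derivative of $w$ along the slice therefore has integral at most $2nN$.

In case (a), differentiating (3.7) in $r$ gives $g^Tw+r\,g^T\partial_rw=0$. Since $|g^Tw|\ge\varepsilon\|g\|$, we obtain $\|\partial_rw\|\ge\varepsilon/r$. Hence $\int dr/r\le2nN/\varepsilon$ over every slice with $t$ fixed.

In case (b), differentiating (3.7) in $t$ gives $1=r\,g^T\partial_tw\le\kappa t\|\partial_tw\|$. Hence $\int dt/t\le2nN\kappa$ over every slice with $r$ fixed.

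In both cases, each interval of a slice has positive finite endpoints whose ratio is at most a constant $B$. By (O4), we may take the left endpoints and the isolated points as the functions $\rho_l$ or $\tau_l$. ∎

We say that $x_j$ *lies under* a function $b$ if $r_j\le b(e_j)$. The left derivative of $b$ is denoted by $b'_-$.

**Lemma 3.4.** *Let $b$ be finite, convex and decreasing on an open interval containing $(0,e_k]$, and let $x_k$ and $x_{k+1}$ lie under $b$. Suppose that $Kv_j\le|b'_-(e_j)|$ whenever $j\ge k$ and $x_j$ lies under $b$. Then $x_j$ lies under $b$ for all $j\ge k$.*

*Proof.* Let $j\ge k+1$, and let $x_{j-1}$ and $x_j$ lie under $b$. Since $|b'_-|$ is nonincreasing, (3.3) and convexity give

$$\|s_j\|\le|b'_-(e_j)|(e_j-e_{j+1})\le b(e_{j+1})-b(e_j).$$

Hence $r_{j+1}\le b(e_{j+1})$. ∎

The following lemma is the central step of the analysis.

**Lemma 3.5.** *There is no infinite set of indices $k$ along which $r_{k-1}\to\infty$ and $r_k/r_{k-1}\to0$.*

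*Proof.* Suppose that $\mathcal K$ is such a set. Apply Lemma 3.3 with $\varepsilon=1/(6K)$ and $\kappa=4K$, and call the intervals $[\rho_l(t),B\rho_l(t)]$ *bands*. By Lemma 3.2, for each gauge $\rho$, all large $j$ and all $\theta\in[e_j/2,2e_j]$,

$$r_j\le\rho(\theta)\ \text{ and }\ P_j\le\varepsilon\rho(\theta)\quad\Longrightarrow\quad Kv_j\le\tfrac12|\rho'(\theta)|. \tag{3.8}$$

*Step 1. If infinitely many pairs of consecutive iterates lie under a gauge $\rho$, then $r_j=o(\rho(e_j))$.*

Call $a>0$ *free* if $[\varepsilon a\rho(t),a\rho(t)]$ meets no band for all small $t$. Each ratio $\rho_l/\rho$ has a limit in $[0,\infty]$. Hence all sufficiently small $a$ and all sufficiently large $a$ are free.

Let $a$ be free, let $j$ be large, and let $x_j$ lie under $a\rho$. Then $P_j\le\varepsilon a\rho(e_j)$. Otherwise we would have $r_j\ge P_j>\varepsilon a\rho(e_j)\ge\max\{1,\varepsilon r_j\}$, and Lemma 3.3(a) would place $r_j$ in a band, contrary to freeness. By (3.8) and Lemma 3.4, once a sufficiently late pair lies under $a\rho$, so do all later iterates.

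In particular, for a free number $A\ge1$, all late iterates lie under $A\rho$. Along $\mathcal K$ we then have $r_k=o(\rho(e_{k-1}))$. By (3.4),

$$P_{k-1}=o(\rho(e_{k-1})),\qquad P_k=o(\rho(e_k)).$$

Apply Lemma 3.2 to $A\rho$ with an arbitrarily small tolerance. Since $|\rho'(e_{k-1})|\le|\rho'(e_k)|$, it gives $\max\{v_{k-1},v_k\}=o(|\rho'(e_k)|)$. By (3.3) and convexity, $\|s_k\|=o(\rho(e_{k+1}))$. Thus $r_k=o(\rho(e_k))$ and $r_{k+1}=o(\rho(e_{k+1}))$ along $\mathcal K$.

For every free $a$, arbitrarily late pairs therefore lie under $a\rho$, and so all late iterates do. Letting $a\downarrow0$ proves the claim.

*Step 2. If $\rho$ is a gauge and $r_j=o(\rho(e_j))$, then $r_j=o(\rho(2e_j))$.*

Consider the function $\rho(2t)$, together with those $\rho_l$ for which $\rho_l(e_j)\le r_j\le B\rho_l(e_j)$ holds infinitely often. By o-minimality, one of these finitely many functions is the largest near $0$. Call it $\tilde\rho$; it is a gauge. By Lemma 3.3(a), every late iterate satisfies

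$$P_j\le\varepsilon r_j\qquad\text{or}\qquad r_j\le B\tilde\rho(e_j). \tag{3.9}$$

Put $A=B/\varepsilon$, fix a large $k$, and define

$$b(t)=\max\Big\{\rho\Big(\frac{t+e_{k+1}}2\Big),\ A\tilde\rho(t)\Big\}.$$

This function is convex and decreasing. The iterates $x_k$ and $x_{k+1}$ lie under $\rho$, and hence under $b$.

Let $j\ge k$ and let $x_j$ lie under $b$. Both alternatives in (3.9) give $P_j\le\varepsilon b(e_j)$. There are two cases.

- If $b(e_j)=A\tilde\rho(e_j)$, then (3.8) for the gauge $A\tilde\rho$ gives $Kv_j\le A|\tilde\rho'(e_j)|\le|b'_-(e_j)|$.
- Otherwise $b(e_j)=\rho(\theta)>\rho(2e_j)$, where $\theta=(e_j+e_{k+1})/2$. Then $e_j/2\le\theta\le2e_j$, and (3.8) gives $Kv_j\le\frac12|\rho'(\theta)|=|b'_-(e_j)|$.

The thresholds in (3.8) depend only on the gauges $\rho$ and $A\tilde\rho$, so $k$ can be chosen beyond them. By Lemma 3.4, all later iterates lie under $b$.

The first term in $b$ is bounded, so $b=A\tilde\rho$ near $0$. Step 1 now gives $r_j=o(\tilde\rho(e_j))$. Thus $\tilde\rho$ cannot be a function $\rho_l$ with $r_j\ge\rho_l(e_j)$ infinitely often. Hence $\tilde\rho(t)=\rho(2t)$, as claimed.

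*Step 3. We construct a gauge that contradicts Steps 1 and 2.*

For large $k\in\mathcal K$, let $j$ be the largest index in $\{1,\dots,k-1\}$ with $r_{j-1}\le2r_j$. It exists because $r_{k-1}>r_0$. By this choice, $r_{j+1}\le r_j/2$ and $r_j\ge r_{k-1}$. In particular, $r_j\to\infty$ and $j\to\infty$ along $\mathcal K$.

Let $i\in\{j-1,j\}$ be an index at which $v_i$ is larger. Since $\|s_j\|\ge r_j/2$, (3.3) yields

$$r_j\le2Ke_jv_i,\qquad r_i\le2r_j\le4Ke_iv_i. \tag{3.10}$$

So $e_iv_i\to\infty$. On a fixed ball, (3.5) gives $e\,v\le e\varphi'(e)\le\varphi(e)$ for small $e>0$. Therefore $r_i\to\infty$.

By (3.10) and Lemma 3.3(b), there is $l$ such that $\tau_l(r_i)\le e_i\le B\tau_l(r_i)$ for infinitely many of these $i$. By (O3), $\tau_l(r)$ eventually decreases strictly to $0$. Its inverse $\rho$ is a gauge, and for these indices

$$\rho(e_i)\le r_i\le\rho(e_i/B). \tag{3.11}$$

Put $\hat\rho(t)=\rho(t/B)$. Lemma 3.2 with tolerance $1$ gives $v_i\le3|\hat\rho'(e_i)|\le3|\hat\rho'(e_j)|$. By (3.10) and convexity,

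$$r_{j+1}\le r_j\le6Ke_j|\hat\rho'(e_j)|\le12K\hat\rho(e_j/2).$$

Thus infinitely many consecutive pairs lie under the gauge $12K\rho(t/(2B))$. Apply Step 1 to this gauge, and then apply Step 2 $p$ times, where $2^p\ge2B$. We obtain $r_k=o(\rho(e_k))$ along the whole sequence, which contradicts (3.11). ∎

Recall that $y\in\mathbb R$ is an *asymptotic critical value* of $f$ if there are points $z_i$ with $\|z_i\|\to\infty$, $f(z_i)\to y$ and $\|z_i\|\|g(z_i)\|\to0$. We can now prove the main result.

**Theorem 3.3.** *Let $f$ be $C^1$ and definable in an o-minimal structure. Let $\{x_k\}$ be an admissible sequence, for example an infinite sequence generated by Algorithm 2.1. Then exactly one of the following holds.*

*(i) $\sum\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point. In particular, $\lim\|g_k\|=0$.*

*(ii) $\|x_k\|\to\infty$, and $f(x_k)$ tends to $-\infty$ or to an asymptotic critical value of $f$.*

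*Proof.* If $r_k\to\infty$, then (ii) follows from Theorem 3.2. Otherwise, $r_k$ is bounded on an infinite set of indices, and so $f^*$ is finite. By Lemma 3.5, $r_{k-1}$ is bounded on the same set. Lemma 3.1 gives (i). ∎

D'Acunto [23] proved that a definable $C^1$ function has only finitely many critical and asymptotic critical values. As observed for gradient flows in [14], this has a consequence for the limiting value.

**Corollary 3.1.** *If $f$ is $C^1$, definable and bounded below, there is $\varepsilon_f>0$, depending only on $f$, such that $f(x_k)\to\inf f$ for every admissible sequence with $f(x_0)<\inf f+\varepsilon_f$.*

*Proof.* Choose $\varepsilon_f$ so that $(\inf f,\inf f+\varepsilon_f)$ contains none of those finitely many values, and apply Theorem 3.3. ∎

## 4. Examples and application

We first show that the hypotheses of Theorem 3.3 are needed, and then apply it to the networks of [1].

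### 4.1. Sharpness of the main theorem

Points of $\mathbb R^2$ are written $(\xi,\zeta)$, and $0<\delta<\sigma<1$ are arbitrary. The first example concerns general directions with two steps of delay.

**Theorem 4.1.** *There is a polynomial $f$ on $\mathbb R^2$ and a sequence (1.2) with strong Wolfe steps such that, for some $c>0$,*

$$-g_k^Td_k\ge c\min\{\|g_k\|,\|g_{k-1}\|,\|g_{k-2}\|\}\,\|d_k\|>0\qquad(g_{-2}=g_{-1}=g_0),$$

*and $f(x_k)\downarrow0$, but $\{x_k\}$ is unbounded and has a nonstationary cluster point.*

*Proof.* Let $h$ be the Hermite interpolation polynomial with

$$h(0)=\tfrac5{18},\quad h'(0)=0,\quad h(1)=1,\quad h'(1)=-1,\quad h(\tfrac{27}{20})=\tfrac59,\quad h'(\tfrac{27}{20})=\tfrac{50}{243}.$$

Put $f(\xi,\zeta)=\zeta h(\xi\zeta)$. For $\Lambda>1$, the map $T(\xi,\zeta)=(\Lambda\xi,\zeta/\Lambda)$ satisfies $f\circ T=f/\Lambda$. Take $x_0,x_1,x_2$ from the table, and set $x_{k+3}=Tx_k$, $d_k=s_k$ and $\alpha_k=1$.

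| $i$ | $x_i$ | $f_i$ | $g_i$ | $g_i^Ts_i$ | $g_{i+1}^Ts_i$ |
|---|---|---|---|---|---|
| 0 | $(1,1)$ | $1$ | $(-1,0)$ | $-\frac12$ | $0$ |
| 1 | $(\frac32,\frac9{10})$ | $\frac12$ | $(\frac16,\frac56)$ | $-\frac14$ | $0$ |
| 2 | $(0,\frac9{10})$ | $\frac14$ | $(0,\frac5{18})$ | $-\frac14+\frac5{18\Lambda}$ | $-\frac1\Lambda$ |

Since $f_3=1/\Lambda$, these three steps satisfy (1.4) and (1.6) when $\Lambda$ is large. Applying $T$ divides every term in those conditions by $\Lambda$, so they hold for all $k$.

For $k=3j+i$ with $0\le i\le2$, we have $g_k^Ts_k=\Lambda^{-j}g_i^Ts_i$, $\|s_k\|\le\Lambda^j\|s_i\|$ and $\|g_{3j}\|=\Lambda^{-2j}$. This gives the stated condition with $c=\min_{i\le2}|g_i^Ts_i|/\|s_i\|$. Finally, $\|x_{3j}\|\to\infty$ and $x_{3j+2}\to0$, while $g(0)=(0,\frac5{18})$. ∎

The remaining examples concern the OFR method itself. As in Powell's counterexamples [24], we prescribe the iterates first and fit a function afterwards.

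**Lemma 4.1.** *Let $\ell_j\ge1$ and $0<\varepsilon_j\le1/4$ be given for $j\ge0$. There are points $x_k\in\mathbb R^2$, vectors $g_k\ne0$ and numbers $f_k>1$ that obey (1.2), (1.3) and (2.1) for every $\mu\ge0$, with*

$$g_{k+1}^Td_k=0,\qquad f_{k+1}\le f_k+\alpha_kg_k^Td_k, \tag{4.1}$$

*and that have the following properties.*

*(a) $x_{5j+1}=(0,\zeta_j)$, where $|\zeta_j|<1/4$ and $\zeta_j\to0$. Moreover, $f_{5j+1}$ and $g_{5j+1}$ are the value and gradient of $(1-\zeta)^2$ at this point.*

*(b) For $k=5j,\,5j+2,\,5j+3,\,5j+4$, the point $x_k$ is at distance less than $\varepsilon_j$ from the corner $(-\ell_j,0)$, $(\ell_j,0)$, $(\ell_j,\ell_j)$, $(-\ell_{j+1},\ell_j)$, respectively, and $|f_k-1|+\|g_k\|\le\varepsilon_j$.*

*Proof.* Write $\gamma_k=\|g_k\|$. For $k\ge1$, we let $-g_k$ point in the direction of $d_{k-1}$ rotated counterclockwise by $\pi/2$. Then $g_k^Td_{k-1}=0$ and

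$$d_k=-g_k+\frac{\gamma_k^2}{\gamma_{k-1}}\frac{d_{k-1}}{\|d_{k-1}\|}.$$

So the direction turns counterclockwise by $\arctan(\gamma_{k-1}/\gamma_k)$, and

$$-g_k^Td_k/\|d_k\|=(\gamma_k^{-2}+\gamma_{k-1}^{-2})^{-1/2}\le\min\{\gamma_k,\gamma_{k-1}\}. \tag{4.2}$$

Cycle $j$ depends on a small number $a_j\in(0,1)$. Put

$$\Delta_j=(\ell_j+\ell_{j+1}+1)a_j,\qquad \zeta_j=1-\sqrt{1+5\Delta_j},\qquad f_{5j+i}=1+(6-i)\Delta_j\quad(0\le i\le4).$$

The cycle starts at a point $x_{5j}$ of height $\zeta_j$, with $\gamma_{5j}=a_j$ and $d_{5j}$ a positive multiple of $(1,0)$. Initially, take $x_0=(-\ell_0,\zeta_0)$ and $g_0=(-a_0,0)$.

Move to $x_{5j+1}=(0,\zeta_j)$ and set $\gamma_{5j+1}=2(1-\zeta_j)$. The direction turns by $\phi=\arctan(a_j/\gamma_{5j+1})$. Choose $\psi\in(0,\phi/4]$ and put $\omega=(\phi-\psi)/3$. End the next four steps on the lines

$$\xi=\ell_j,\qquad\zeta=\ell_j,\qquad\xi=-\ell_{j+1},\qquad\zeta=\zeta_{j+1},$$

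with successive ratios $\gamma_k/\gamma_{k-1}$ equal to $\tan\omega,\tan\omega,\tan\omega,\tan\psi$. These ratios determine $a_{j+1}=\gamma_{5j+5}$, and hence $\zeta_{j+1}$. The total turn is $\phi+2\pi-3\omega-\psi=2\pi$, so the next cycle starts in the required direction.

As $a_j\to0$, the directions $d_{5j+1},\dots,d_{5j+4}$ approach the four axis directions, uniformly in $\psi$. Hence there is $\bar a_j>0$ such that $a_j\le\bar a_j$ ensures $|\zeta_j|<1/4$ and all of (b) for cycle $j$, except possibly the position of $x_{5j}$.

Take $a_0\le\bar a_0$ with $|\zeta_0|<\varepsilon_0$. In cycle $j$, letting $\psi\to0$ gives $a_{j+1}\to0$ and $x_{5j+5}\to(-\ell_{j+1},0)$. We may therefore choose $\psi$ so that $a_{j+1}\le\bar a_{j+1}$, $6\Delta_{j+1}\le\Delta_j$, and $x_{5j+5}$ is placed as in (b). In particular, $\zeta_j\to0$.

Each step of cycle $j$ has length at most $\ell_j+\ell_{j+1}+1$. Also, $\gamma_{5j},\gamma_{5j+2},\gamma_{5j+3},\gamma_{5j+4}\le a_j$, so (4.2) gives $-g_k^Td_k/\|d_k\|\le a_j$ throughout the cycle; for $k=0$ this is immediate. Thus $-\alpha_kg_k^Td_k\le\Delta_j\le f_k-f_{k+1}$. ∎

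**Theorem 4.2.** *Let $\mu\ge0$. For each of the following classes, there is a function on $\mathbb R^2$ in that class and an OFR sequence with strong Wolfe steps that has a nonstationary cluster point:*

*(a) $C^\infty$ functions with bounded level sets and a globally Lipschitz gradient;*

*(b) nonnegative real analytic functions.*

*In both cases $\limsup\|g_k\|>0$, and neither alternative of Theorem 3.3 holds.*

*Proof.* Conditions (4.1) imply (1.4) and (1.6). It therefore suffices to interpolate the data of Lemma 4.1, since then $x_{5j+1}\to0$ and $g(0)=(0,-2)$.

(a) Take $\ell_j=1+2^{-j}$. The closed discs of radius $2^{-j-3}$ about the corners of cycle $j$, taken over all $j$, are pairwise disjoint and lie in $\{|\xi|>1/2,\ \|x\|<3\}$. For each corner index $k$, fix a smooth cutoff $\chi_k$ supported in its disc and equal to $1$ on the concentric disc of half the radius.

The affine function $p_k(x)=f_k-1+g_k^T(x-x_k)$ has coefficients of size at most $4\varepsilon_j$. We can thus choose $\varepsilon_j\le2^{-j-4}$ in advance so that the $C^j$ norm of $\chi_kp_k$ is at most $2^{-j}$.

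Let $\chi_*$ be smooth, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/2$. Let $\chi^*$ be smooth, compactly supported and equal to $1$ for $\|x\|\le3$. Define

$$f=1+\chi_*\cdot\big((1-\zeta)^2-1\big)+(1-\chi^*)\|x\|^2+\sum_k\chi_kp_k.$$

The series converges in every $C^m$ norm, and $f$ interpolates the data. Outside a compact set, $f=1+\|x\|^2$. Hence its level sets are bounded and its gradient is Lipschitz.

(b) Take $\ell_j=j+1$ and $\varepsilon_j=1/4$. We seek $f=F^2$ with $F=1-\zeta+\xi^2H(\xi,\zeta)$. This matches the data on $\xi=0$ for every smooth $H$. The corner iterates are distinct and have $\xi\ne0$. At these points, the requirements $F=\sqrt{f_k}$ and $\nabla F=g_k/(2\sqrt{f_k})$ simply prescribe $H$ and $\nabla H$.

For all but countably many $\lambda\in(0,1/2)$, the coordinate $z=\xi+\lambda\zeta$ takes distinct values $z_k$ at the corner iterates, and $|z_k|\to\infty$. The values and first derivatives of an entire function can be prescribed on such a sequence [25, Theorem 15.13]. Taking real parts on the real axis gives real analytic functions with any prescribed real data. Hence $H=H_1(z)+\zeta H_2(z)$ meets the requirements for suitable analytic $H_1$ and $H_2$. ∎

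Part (a) shows that, under the hypotheses of [1], $\liminf$ cannot be replaced by $\lim$. Part (b) shows that the theorem of [9] does not extend to the OFR method. Since analytic functions satisfy (O5), that inequality alone cannot yield Theorem 3.3.

### 4.2. Training two-layer neural network models

Consider a feedforward network with sigmoid, hyperbolic tangent or softplus activations. Its squared error on a finite data set is smooth, nonnegative and definable [17]. Algorithm 2.1 is therefore well defined from every initial point, and Theorem 3.3 and Corollary 3.1 apply. This gives a discrete counterpart of the gradient flow theorem in [14].

More can be said for the model in [1]. It has one input vector $a$, a target $y\ne0$, weights $x=(w,w^*)$, and error

$$E(x)=\|o-y\|^2,\qquad o=w^{*T}h,\qquad h_j=\frac1{1+\exp(-(w^Ta)_j)}.$$

Adding a vector orthogonal to $a$ to a column of $w$ does not change $E$. So, with two or more input units, every nonempty level set is unbounded.

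**Theorem 4.3.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1 for this function $E$. If $E(x_k)\le\|y\|^2$ for some $k$, then the weights converge to a point with $E=0$, and $E(x_k)\to0$ Q-linearly.*

*Proof.* The gradient with respect to $w^*$ is $2h(o-y)^T$, and $\|o\|\le\|w^*\|\|h\|$. Hence

$$\|x\|\,\|g(x)\|\ge2\|o\|\sqrt E\ge2\big|\|y\|-\sqrt E\big|\sqrt E. \tag{4.3}$$

By Theorem 3.2, the limit of $E_k=E(x_k)$ is $0$ or $\|y\|^2$. The hypothesis and strict decrease exclude the second value.

Let $R_k=1+\max_{j\le k}\|x_j\|$. For large $k$, (4.3) gives $R_km_k\ge\|y\|\sqrt{E_k}$. By (3.1),

$$\log R_{k+1}-\log R_k\le\frac{\|s_k\|}{R_k}\le\frac{2K}{\|y\|}\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big).$$

The iterates are therefore bounded, and they converge by Theorem 3.3.

Let $L$ be a Lipschitz constant of $g$ on a ball containing them, and let $R=\sup_kR_k$. By (3.1) and (3.2), for large $k$,

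$$E_k-E_{k+1}\ge\frac{m_k\|s_k\|}K\ge\frac{(1-\sigma)c}{KL}m_k^2\ge\frac{(1-\sigma)c\|y\|^2}{KLR^2}E_k.\qquad∎$$

## 5. Conclusions

The global convergence theorem for the OFR method needs neither a bounded level set nor a Lipschitz gradient. It is enough that $f$ is $C^1$ and that its values along the iterates are bounded below. For definable $C^1$ functions, the iterates converge to a stationary point or tend to infinity. The same holds for every Wolfe method that satisfies the angle condition with one step of delay, and it can fail with two steps.

Two questions remain. When the iterates escape with bounded values, we obtain small gradients only along a subsequence, and conditions for a full limit would be useful. Also, our counterexamples use specially chosen strong Wolfe steps, so a particular line search implementation may admit stronger guarantees.
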